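# Oracle Estimation of Latent Group Slopes in Static Panel Data without Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies when the slopes of latent groups in a static panel can be estimated as precisely as if the memberships were known. Let $N_k$ be the size of group $k$, and let $d_{kl}$ be the distance between two group slopes, measured in standard errors of an individual regression. We construct a polynomial-time estimator that recovers the number of groups and reproduces each group's oracle least squares estimator and clustered variance whenever

$$\min_{k\ne l}\Big\{d_{kl}-\sqrt{2\,|\log (N_l/N_k)|}\Big\}\to\infty .$$

The errors are independent and centered, with a known variance bound but otherwise arbitrary distributions. The number of groups may diverge, and $N$ may grow arbitrarily fast relative to $T$. We assume that $T\to\infty$, that the slopes and the strictly exogenous regressors are bounded, that each group has at least $(\log T)^3$ members, and that log size ratios are $O(T^{1/4})$. When the individuals share a Gram matrix, the condition is also necessary, even with Gaussian errors. In that case, if the minimum tends to $-\infty$, the oracle rate itself is unattainable.

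**Key Words:** *diverging number of groups, heavy tails, misclassification, oracle property, parameter heterogeneity, U-statistics.*

**JEL Classification:** C13, C23, C38.

## 1 Introduction

Latent group models offer a compromise between pooling a panel and fitting a separate regression to each individual. Their main theoretical justification is the oracle property: group slopes can be estimated as if the memberships were observed. The usual proof first shows that essentially every individual is classified correctly. This is the route taken for K-means by Bonhomme and Manresa (2015), for the classifier-Lasso by Su et al. (2016), and for the segmentation method of Wang et al. (2018). Nishi (2025) follows it for small groups, with a fixed number of groups and fixed gaps.

Mehrabani (2023) sets a much more ambitious target for the pairwise adaptive group fused Lasso (PAGFL). The number of groups is unknown and may diverge, the group sizes may differ in order, and the smallest gap $J_{\min}$ may shrink. For groups of comparable size, the only condition on the gap is $\sqrt T J_{\min}\to\infty$, and no explicit condition links $N$ to $T$.

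This target cannot be reached through classification. Even with Gaussian errors, classifying everyone requires $TJ_{\min}^2$ to be at least of order $\log N$ (Ndaoud (2022); see also Proposition 4.2). Misclassification, in turn, can leave a bias that does not average out over individuals.

The objective of this paper is to find out when the oracle property can nevertheless be attained. Under the assumptions listed in the abstract, the answer is governed by

$$\tau=\min_{k\neq l}\Big\{d_{kl}-\sqrt{2\,|\log(N_l/N_k)|}\Big\}.$$

If $\tau\to\infty$, our estimator has the oracle property. If the individuals share a Gram matrix, no estimator has this property uniformly when $\tau$ is bounded above, and none attains the oracle rate when $\tau\to-\infty$. Thus neither the number of individuals nor the number of groups enters the threshold. Only the imbalance between groups does. For groups of comparable size, the threshold is exactly Mehrabani's condition $\sqrt TJ_{\min}\to\infty$.

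The constant 2 comes from the Gaussian density. At the center of group $k$, the estimates from a larger group $l$ have intensity proportional to $N_le^{-d_{kl}^2/2}$, which must be small relative to $N_k$. With only finite variances, far more members of group $l$ can land there, yet the threshold stays the same. The reason is a comparison result, Proposition 3.1. For a given function of a Gaussian individual estimate, it provides a statistic whose mean does not depend on the error distribution and whose second moment is essentially no larger than in the Gaussian case.

Two earlier results are closest to ours.

- Dzemski and Okui (2021) obtain the oracle limit for K-means while a sufficiently small fraction of individuals is at risk of misclassification. They assume a fixed number of well separated groups of comparable size, sub-exponential errors, and a bound on $\log N$ relative to $T$.
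- Regev and Vijayaraghavan (2017) learn spherical Gaussian mixtures in fixed dimension with polynomially many observations. Their separation is a sufficiently large multiple of a dimension term plus the square root of the log weight ratio. We borrow their idea of solving a diagonally dominant system of local moment equations. Their guarantees, like those of the Fourier method of Qiao et al. (2022), require a known noise family and do not concern efficiency.

Our other ingredients are also established. Products of repeated measurements are used to learn latent heterogeneity by Kasahara and Shimotsu (2009), Bonhomme et al. (2016) and Kong et al. (2020). Unbiased estimation of an approximating polynomial appears in Lepski et al. (1999) and Cai and Low (2011). The variance calculation combines the decomposition of Hoeffding (1948) with the norm of Bargmann (1961).

In comparison with the PAGFL, the method has advantages and drawbacks. First, it remains valid where consistent classification is impossible. Second, it needs no penalty parameter or information criterion, but it does need a variance bound. Third, it does not cover lagged dependent variables, endogenous regressors, or groups of bounded size. Fourth, its constants are chosen to make the proofs simple, and we make no claim about its performance at small $T$.

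Section 2 presents the model and the estimator. Section 3 gives its asymptotic properties, including an extension to serially dependent errors. Section 4 shows that the separation condition is necessary. Section 5 discusses computation, and Section 6 concludes. All proofs are in the Appendix.

*Notation.* $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\mu_{\max}$ is the largest eigenvalue. Inequalities between matrices are in the positive semi-definite order. $Z$ is a standard normal vector with density $\phi$, and $\Phi$ is the univariate normal distribution function. The constants $c,C>0$ may change between occurrences. Limits are taken as $T\to\infty$, and everything except $p$ and $\sigma$ may depend on $T$.

## 2 Model and Estimation

### 2.1 The Model

Consider

$$y_{it}=\beta_i^{0\prime}x_{it}+\eta_i+u_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T, \tag{2.1}$$

where $\beta_i^0=\alpha_k^0\in\mathbb R^p$ for $i\in G_k^0$. The partition $G_1^0,\dots,G_{K_0}^0$, its sizes $N_k$, the number $K_0\ge2$, the distinct slopes $\alpha_k^0$ and the effects $\eta_i$ are unknown and non-random.

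Let a tilde denote deviation from the individual time mean, and put

$$Q_i=\sum_t\tilde x_{it}\tilde x_{it}',\qquad \dot\beta_i=Q_i^{-1}\sum_t\tilde x_{it}y_{it},\qquad Q_{(k)}=\sum_{i\in G_k^0}Q_i .$$

The oracle estimator and its clustered variance estimator are

$$\bar\alpha_k=Q_{(k)}^{-1}\sum_{i\in G_k^0}Q_i\dot\beta_i,\qquad 
\bar V_k=Q_{(k)}^{-1}\sum_{i\in G_k^0}Q_i(\dot\beta_i-\bar\alpha_k)(\dot\beta_i-\bar\alpha_k)'Q_i\,Q_{(k)}^{-1}.$$

Let $\sigma^2$ bound the error variances, and let $Q$ be a positive definite matrix with $Q\le Q_i$ for all $i$. Define

$$d_{kl}=\frac{\|Q^{1/2}(\alpha_k^0-\alpha_l^0)\|}{\sigma},\qquad 
\tau=\min_{k\ne l}\Big\{d_{kl}-\sqrt{2|\log(N_l/N_k)|}\Big\}. \tag{2.2}$$

### 2.2 Block Estimates and an Unbiased Kernel

Set

$$L=\lceil T^{1/8}\rceil,\qquad B=\lfloor T/L\rfloor,\qquad D=\lceil T^{3/4}\rceil,\qquad s=1-T^{-1/8}.$$

Let $z_{it}=\sqrt T\,Q_i^{-1/2}\tilde x_{it}$. The vectors $(z_{it},\,z_{it}z_{it}'-I_p)$ sum to zero over $t$. The Steinitz lemma states that vectors in $\mathbb R^n$ of norm at most one that sum to zero can be ordered so that all partial sums have norm at most $n$. Such an order can be found in polynomial time (Grinberg and Sevast'yanov (1980)).

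For each individual, order the periods in this way and cut the first $BL$ of them into $B$ blocks of length $L$. Let $\hat\beta_{ij}$ be the least squares slope in block $j$, computed with an intercept, and let $Q_{ij}$ be its demeaned Gram matrix. Define

$$\gamma^2=\max\Big\{1,\ \max_{i,j}\frac{\mu_{\max}(Q^{1/2}Q_{ij}^{-1}Q^{1/2})}{s(B-D)}\Big\},\qquad H=\frac{Q^{1/2}}{\gamma\sigma}.$$

We work with the rescaled quantities $b_{ij}=H\hat\beta_{ij}$, $\bar b_i=B^{-1}\sum_jb_{ij}$ and $a_k=H\alpha_k^0$.

For $w\in\mathbb R^p$ and $\iota=\sqrt{-1}$, define the real polynomials

$$\phi_T(w)=\frac1{(2\pi)^p}\int_{\|\omega\|\le T^{1/5}}e^{-\|\omega\|^2/2}\sum_{n=0}^D\frac{(\iota\,\omega'w)^n}{n!}\,d\omega,$$

$$\hat\phi_i(w)=\frac1{(2\pi)^p}\int_{\|\omega\|\le T^{1/5}}e^{-\|\omega\|^2/2}\sum_{n=0}^D\frac{\iota^n}{n!}\binom Bn^{-1}\sum_{|S|=n}\prod_{j\in S}\omega'(w-b_{ij})\,d\omega, \tag{2.3}$$

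where $S$ runs over subsets of $\{1,\dots,B\}$. The first polynomial approximates $\phi$. The second replaces each power by an average of products over distinct blocks.

### 2.3 Estimating the Number of Groups

Assign the individuals independently and uniformly to $\nu=2\lceil(\log T)^{3/2}\rceil+1$ batches. On the grid $\{w\in\mathbb Z^p:\|w\|_\infty\le\sqrt T\log T\}$, form the median-of-means histogram

$$\hat F(w)=\nu\cdot\operatorname*{median}_{\text{batches}}\ \sum_{i\in\text{batch}}\int_{w+[-1/2,1/2]^p}\hat\phi_i .$$

Put $r=5+2\log p$ and $n_0=(\log T)^2+N\exp(-T^{0.26})$. A grid point $w$ is a *peak* if $\hat F(w)\ge n_0$ and $w$ maximizes $\hat F$ among the grid points within sup-distance $2r$ of it. Ties are broken lexicographically. Let $w_1,\dots,w_{\hat K}$ be the peaks, and write $\hat F_k=\hat F(w_k)$.

### 2.4 Estimating the Slopes

Let

$$\hat\tau=\min_{k\ne l}\Big\{\|w_k-w_l\|-\sqrt{2|\log(\hat F_l/\hat F_k)|}\Big\},\qquad \rho=\lfloor\sqrt{\hat\tau}\rfloor,$$

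and define the windows

$$\chi_k(w)=(1,\ w-w_k)\,\mathbf 1(\|w-w_k\|\le\rho).$$

For a matrix $M$ and a pair $(f_0,f_1)\in\mathbb R\times\mathbb R^p$, write $M(f_0,f_1)=(f_0M,\,Mf_1)$. Let $W_i=Q^{-1/2}Q_iQ^{-1/2}$.

Group $k$ is parametrized by $\theta_k=(M_k,v_k)$. Here $M_k$ represents its total weight $\sum_{i\in G^0_k}W_i$, and $w_k+M_k^{-1}v_k$ represents its center. The sample and model moments are

$$\hat m_k=\sum_{i=1}^NW_i\int\chi_k\hat\phi_i,\qquad 
m_k(\theta)=\sum_{l=1}^{\hat K}M_l\int\chi_k(w)\,\phi_T(w-w_l-M_l^{-1}v_l)\,dw .$$

Let $\Pi_k$ be the Euclidean projection onto the convex set

$$\Theta_k=\{(M,v):M=M',\ \rho^{-1/4}\hat F_kI_p\le M\le\rho^{1/4}\hat F_kI_p,\ \|v\|\le\rho^{1/4}\hat F_k\}.$$

Let $\hat\theta$ be the limit of the simultaneous iteration

$$\theta_k\leftarrow\Pi_k\big(\theta_k+\hat m_k-m_k(\theta)\big),\qquad k=1,\dots,\hat K, \tag{2.4}$$

started at $\Pi_k\hat m_k$. With $\hat a_k=w_k+\hat M_k^{-1}\hat v_k$, the estimators are

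$$\hat\alpha_k=H^{-1}\hat a_k,\qquad 
\hat V_k=H^{-1}\hat M_k^{-1}\Big(\sum_{i=1}^N\psi_{ik}\psi_{ik}'\Big)\hat M_k^{-1}H^{-1},$$

where

$$\psi_{ik}=W_i\int_{\|w-w_k\|\le\rho}(w-\hat a_k)\hat\phi_i(w)\,dw .$$

If any step is undefined, the output is arbitrary. No individual is assigned to a group at any stage.

## 3 Asymptotic Properties of the Estimators

### 3.1 Assumptions

**Assumption A.1** *The regressors are non-random. The errors $u_{it}$ are independent over $i$ and $t$, with $\mathbb Eu_{it}=0$ and $\mathbb Eu_{it}^2\le\sigma^2$ for a known $\sigma$.*

**Assumption A.2** *$\|\tilde x_{it}\|\le C$, $\|\alpha_k^0\|\le C$, and $cTI_p\le Q\le Q_i$ for all $i,t,k$.*

**Assumption A.3** *$\min_kN_k\ge(\log T)^3$ and $\max_{k,l}\log(N_l/N_k)\le CT^{1/4}$.*

Assumption A.1 covers strictly exogenous regressors by conditioning. Each error may have its own unknown distribution, which may be skewed or discrete and need have no moments beyond the second. Assumption A.2 combines boundedness with the usual uniform rank condition. Assumption A.3 restricts the relative sizes of the groups, but places no upper bound on $N$. Together with $\tau\to\infty$, the assumptions permit any $K_0=o(T^{p/2})$.

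The results below hold along every sequence of models satisfying the stated conditions. They are therefore uniform over memberships, fixed effects and error distributions.

### 3.2 Consistency

The following proposition compares the panel with a Gaussian experiment. Put $\delta=\exp(-T^{0.27})$.

**Proposition 3.1** *Suppose that Assumptions A.1 and A.2 hold, $T$ is large, and $i\in G_k^0$. Then*

*(i) $\mathbb E\hat\phi_i(w)=\phi_T(w-a_k)$ for every $w$;*

*(ii) for every bounded measurable $\chi$ supported on $\{\|w\|\le T^{0.51}\}$ and every affine function $\lambda$,*

$$\Big\{\mathbb E\Big(\int\chi\hat\phi_i-\lambda(\bar b_i)\Big)^2\Big\}^{1/2}\le\Big\{\mathbb E(\chi-\lambda)^2(a_k+Z)\Big\}^{1/2}+\delta\int|\chi| .$$

Part (i) is an exact identity, so no bias accumulates as $N$ grows. Part (ii) supplies the Gaussian constant.

**Theorem 3.2** *Suppose that Assumptions A.1–A.3 hold and $\tau\to\infty$. Then, with probability approaching one, $\hat K=K_0$ and the peaks can be numbered so that*

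$$\|w_k-a_k\|_\infty\le r\quad\text{and}\quad cN_k\le\hat F_k\le CN_k\qquad\text{for all }k.$$

We use this numbering from now on.

### 3.3 Oracle Property and Limiting Distribution

The following theorem is the main result.

**Theorem 3.3** *Suppose that Assumptions A.1–A.3 hold and $\tau\to\infty$. Then, for every $\epsilon>0$,*

$$\max_{k\le K_0}P\Big(\sqrt{N_kT}\,\|\hat\alpha_k-\bar\alpha_k\|+N_kT\,\|\hat V_k-\bar V_k\|>\epsilon\Big)\to0 .$$

The equivalence holds for each group, and hence jointly for any fixed number of groups. We do not claim it for linear combinations of a diverging number of groups.

**Corollary 3.4** *Suppose in addition that $\mathbb Eu_{it}^2\ge c$ and $\mathbb E|u_{it}|^{2+c}\le C$. Then, for any sequence of groups $k$,*

$$\hat V_k^{-1/2}(\hat\alpha_k-\alpha_k^0)\xrightarrow{D}N(0,I_p).$$

### 3.4 Serial Dependence and the Variance Bound

With serially dependent errors, we form the blocks from consecutive periods and discard the last $\lceil T^{1/16}\rceil$ periods of each.

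**Assumption B.1** *(i) The regressors are non-random. The vectors $(u_{i1},\dots,u_{iT})'$ are independent over $i$, with mean zero and covariance at most $\sigma^2I_T$ for a known $\sigma$.*

*(ii) Their absolute regularity coefficients are bounded by a function $\beta_{\rm mix}$ with $NT\,\beta_{\rm mix}(\lceil T^{1/16}\rceil)\to0$.*

*(iii) Uniformly over individuals and retained blocks, $\|\sum_tz_{it}\|+\|\sum_tz_{it}z_{it}'-LI_p\|=o(L)$.*

**Theorem 3.5** *Suppose that Assumptions B.1, A.2 and A.3 hold, and that for some fixed $\epsilon>0$*

$$\min_{k\ne l}\Big\{d_{kl}-(1+\epsilon)\sqrt{2|\log(N_l/N_k)|}\Big\}\to\infty. \tag{3.1}$$

*Then the conclusions of Theorems 3.2 and 3.3 hold.*

If the errors have a fixed range of dependence, Assumption B.1(ii) holds for every $N$.

**Remark 3.1** Under (3.1), a consistent estimator $\hat\sigma$ of the bound $\sigma$ is enough. Choose $q>1$ with $q^3<1+\epsilon$, and use the smallest integer power of $q$ exceeding $q\hat\sigma$. With probability approaching one, this is one of at most four non-random numbers in $[\sigma,q^3\sigma]$. The theorems apply to each of them.

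## 4 Necessity of the Separation Condition

In this section $Q_i=Q$ for all $i$, and the errors are i.i.d. $N(0,\sigma^2)$. Let $(k,l)$ attain the minimum in (2.2), with $N_k\le N_l$. For $h\ge0$, move group $k$ slightly away from group $l$:

$$\alpha_k^h=\alpha_k^0+\frac{h}{d_{kl}\sqrt{N_k}}(\alpha_k^0-\alpha_l^0).$$

Let $\mathcal P_h$ be the set of models with this slope for group $k$, the original slopes for the other groups, the original group sizes, and arbitrary memberships and fixed effects. For an estimator $\tilde\alpha$, write

$$S_h=\sqrt{N_k}\,Q^{1/2}(\tilde\alpha-\alpha_k^h)/\sigma .$$

For the oracle estimator, $S_h$ is exactly $N(0,I_p)$ under every model in $\mathcal P_h$.

**Theorem 4.1** *In this setting, suppose that Assumptions A.2 and A.3 hold. Let $\tilde\alpha$ be any estimator, possibly randomized and possibly using knowledge of $K_0$, the group sizes and $\alpha_1^0,\dots,\alpha_{K_0}^0$.*

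*(i) If $\tau$ is bounded above, it is impossible that $S_h\xrightarrow{D}N(0,I_p)$ uniformly over $\mathcal P_h$ for both $h=0$ and $h=1$.*

*(ii) If $\tau\to-\infty$, then for every fixed $h>0$,*

$$\liminf\ \max_{j\in\{0,h\}}\ \sup_{P\in\mathcal P_j}P(\|S_j\|\ge h/2)\ge\tfrac12 .$$

If $\tau$ does not tend to infinity, part (i) applies along a subsequence. Hence, with a common Gram matrix, $\tau\to\infty$ is necessary and sufficient for the uniform oracle property at every configuration satisfying Assumptions A.2 and A.3. Knowing the number of groups, their sizes and the error distribution does not weaken the condition.

The next proposition shows that classification is strictly harder.

**Proposition 4.2** *In the same setting, let $K_0=2$ and $N_1=N_2$. For any estimated partition, there is a membership under which it equals the true partition with probability at most $2\,\Phi(d_{12}/\sqrt2)^{N/2}$.*

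The bound tends to zero when $d_{12}\to\infty$ and $d_{12}^2\le\log N$, a case covered by Theorem 3.3. This case also satisfies Assumptions A.1 and A.2 of Mehrabani (2023), with that paper's penalty set to $\lambda_1=T^{-1/2}J_{\min}^\kappa$. The classification result in Corollary 3.3(ii) of that paper therefore needs a further restriction on $N$.

## 5 Computation and Algorithm

The algorithm forms the blocks, computes the polynomials (2.3), locates the peaks and iterates (2.4).

The subsets in (2.3) need not be enumerated. The sum $\sum_{|S|=n}\prod_{j\in S}\omega'(w-b_{ij})$ is the part of $\prod_j\{1+\omega'(w-b_{ij})\}$ of degree $n$ in $\omega$, so it is obtained from $B$ polynomial multiplications. Integration over $\omega$ uses constants that depend only on $p$ and $T$. All remaining integrals are of polynomials over cubes or balls.

The proof of Theorem 3.3 shows that $\lceil\log N\rceil+1$ iterations of (2.4) suffice. For fixed $p$, the number of arithmetic and $p\times p$ matrix operations is therefore $N$ times a polynomial in $T$.

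## 6 Conclusion

In the static panels considered here, oracle estimation of group slopes does not require consistent classification, thin tails, a bounded number of groups, or a limit on the growth of $N$. It is enough that each pair of groups be separated by $\sqrt{2|\log(N_l/N_k)|}$ individual standard errors plus a diverging margin. With a common Gram matrix, this is also necessary. Our construction relies on exactly unbiased block estimates, so dynamic and endogenous models would require a further argument.

## References

Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform, Part I. *Communications on Pure and Applied Mathematics* 14, 187–214.

Berbee, H. C. P. (1979). *Random Walks with Stationary Increments and Renewal Theory.* Mathematisch Centrum, Amsterdam.

Bonhomme, S., K. Jochmans and J.-M. Robin (2016). Non-parametric estimation of finite mixtures from repeated measurements. *Journal of the Royal Statistical Society Series B* 78, 211–229.

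Bonhomme, S. and E. Manresa (2015). Grouped patterns of heterogeneity in panel data. *Econometrica* 83, 1147–1184.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39, 1012–1041.

Dzemski, A. and R. Okui (2021). Convergence rate of estimators of clustered panel models with misclassification. *Economics Letters* 203. arXiv:2008.04708.

Grinberg, V. S. and S. V. Sevast'yanov (1980). Value of the Steinitz constant. *Functional Analysis and Its Applications* 14, 125–126.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19, 293–325.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics* 6, 47–69.

Kasahara, H. and K. Shimotsu (2009). Nonparametric identification of finite mixture models of dynamic discrete choices. *Econometrica* 77, 135–175.

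Kong, W., R. Somani, Z. Song, S. Kakade and S. Oh (2020). Meta-learning for mixed linear regression. *International Conference on Machine Learning.*

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

Mehrabani, A. (2023). Estimation and identification of latent group structures in panel data. *Journal of Econometrics* 235, 1464–1482. Numbering refers to the version of December 4, 2022.

Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. *Annals of Statistics* 50, 2096–2126.

Nishi, M. (2025). K-means panel data clustering in the presence of small groups. arXiv:2508.15408.

Qiao, M., G. Guruganesh, A. S. Rawat, A. Dubey and M. Zaheer (2022). A Fourier approach to mixture learning. arXiv:2210.02415.

Regev, O. and A. Vijayaraghavan (2017). On learning mixtures of well-separated Gaussians. *IEEE Symposium on Foundations of Computer Science.*

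Su, L., Z. Shi and P. C. B. Phillips (2016). Identifying latent structures in panel data. *Econometrica* 84, 2215–2264.

Wang, W., P. C. B. Phillips and L. Su (2018). Homogeneity pursuit in panel data models: Theory and application. *Journal of Applied Econometrics* 33, 797–815.

## Appendix: Proofs

Throughout, $T$ is sufficiently large, and order symbols are uniform over individuals and groups.

### Preliminary lemmas

**Lemma 1** *Under Assumptions A.1 and A.2:*

*(i) for $i\in G_k^0$, the $b_{ij}$ are independent, with mean $a_k$ and covariance at most $s(B-D)I_p$;*

*(ii) $\gamma=1+O(T^{-1/8})$;*

*(iii) $\bar b_i-H\dot\beta_i$ has mean zero and second moment $o(1)$.*

*Proof.* The block estimates are unbiased, use disjoint periods, and have covariance at most $\sigma^2Q_{ij}^{-1}$. The definition of $\gamma$ then gives (i).

The $z_{it}$ are bounded. By the Steinitz ordering, their mean $\bar z_j$ in block $j$ is $O(1/L)$, and

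$$A_j:=\sum_{t\in\text{block }j}(z_{it}-\bar z_j)(z_{it}-\bar z_j)'=LI_p+O(1).$$

Hence $Q_{ij}=T^{-1}Q_i^{1/2}A_jQ_i^{1/2}\ge(L-C)Q/T$. Since $s(B-D)=(T/L)\{1-O(T^{-1/8})\}$, part (ii) follows.

Finally,

$$\bar b_i-H\dot\beta_i=\sqrt T\,HQ_i^{-1/2}\sum_tc_tu_{it}.$$

Here $c_t=(BA_j)^{-1}(z_{it}-\bar z_j)-z_{it}/T=o(1/T)$ for $t$ in block $j$, and $c_t=-z_{it}/T$ in the $o(T)$ unused periods. As $HQ_i^{-1/2}$ is bounded, (iii) follows. ∎

Write $e_{kl}=\|a_k-a_l\|=d_{kl}/\gamma$ and

$$\tau_*=\min_{k\ne l}\Big\{e_{kl}-\sqrt{2|\log(N_l/N_k)|}\Big\}.$$

**Lemma 2** *Under Assumptions A.1–A.3, $\tau\to\infty$ implies $\tau_*\to\infty$. In that case $\tau_*\le C\sqrt T$, $K_0\le CT^{p/2}$, $N/\min_kN_k\le\exp(CT^{1/4})$, and*

$$\max_k\sum_{l\ne k}\sqrt{N_l/N_k}\,\exp\{-(e_{kl}-\tau_*/2)^2/4\}\le Ce^{-\tau_*^2/16}. \tag{S.1}$$

*Proof.* By Lemma 1(ii) and Assumption A.3,

$$\tau_*\ge\tau/\gamma-C(1-1/\gamma)T^{1/8}\ge\tau/2-C .$$

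The $a_k$ are $\tau_*$-separated and lie in a ball of radius $C\sqrt T$. This gives the bounds on $\tau_*$ and $K_0$, and then the bound on $N$.

We have $\log(N_l/N_k)\le(e_{kl}-\tau_*)^2/2$ and $e_{kl}\ge\tau_*$. So the $l$th term in (S.1) is at most $\exp(-\tau_*e_{kl}/16)$. By a volume comparison, at most $(2j+3)^p$ centers satisfy $j\tau_*\le e_{kl}<(j+1)\tau_*$. Summing over $j\ge1$ proves (S.1). ∎

### Proof of Proposition 3.1

For an entire function $f$ on $\mathbb C^p$ and $a\in\mathbb R^p$, let

$$\|f\|_a^2=\sum_{n\ge0}\frac{s^n}{n!}\|\nabla^nf(a)\|^2=\mathbb E|f(a+\sqrt s\,Z_{\mathbb C})|^2 .$$

Here $Z_{\mathbb C}$ has independent standard complex normal coordinates, and the equality follows from the orthogonality of monomials in $Z_{\mathbb C}$.

*Step 1: polynomials.* For a real polynomial $f$ of degree at most $D$, put

$$U_i[f]=\sum_{n=0}^D\frac1{n!}\binom Bn^{-1}\sum_{|S|=n}\nabla^nf(a)\big[(b_{ij}-a)_{j\in S}\big].$$

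This function of $(b_{i1},\dots,b_{iB})$ is symmetric and affine in each argument, and it equals $f(b)$ when all arguments equal $b$. These properties determine it, because a symmetric multilinear form is determined by its diagonal. Thus $U_i[f]$ does not depend on $a$. In particular,

$$\hat\phi_i(w)=U_i[\phi_T(w-\cdot)],\qquad U_i[\lambda]=\lambda(\bar b_i).$$

Take $a=a_k$. By Lemma 1(i), the terms with $S\ne\emptyset$ have mean zero, and terms with different $S$ are orthogonal. Each multilinear form of order $n$ has second moment at most $\{s(B-D)\}^n\|\nabla^nf(a_k)\|^2$. Since $n!\binom Bn\ge(B-D)^n$,

$$\mathbb EU_i[f]=f(a_k),\qquad \mathbb EU_i[f]^2\le\|f\|_{a_k}^2 . \tag{S.2}$$

This proves (i).

*Step 2: approximation.* Let $\|w\|,\|a\|\le T^{0.51}$. We compare $\phi_T(w-\cdot)$ with the Fourier integral for $\phi(w-\cdot)$, using Minkowski's inequality.

Since $\|e^{\iota\omega'(w-\cdot)}\|_a=e^{s\|\omega\|^2/2}$, the omitted frequencies contribute at most

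$$\int_{\|\omega\|>T^{1/5}}e^{-(1-s)\|\omega\|^2/2}d\omega\le CT^{p/16}\exp(-T^{0.275}/4).$$

For $\|\omega\|\le T^{1/5}$, the $L^{2n}$ norm of $\omega'(w-a-\sqrt sZ_{\mathbb C})$ is at most $2T^{0.71}+T^{0.2}\sqrt n$. The omitted Taylor terms therefore have norm at most

$$\sum_{n>D}\Big\{\frac{e\,(2T^{0.71}+T^{0.2}\sqrt n)}{n}\Big\}^n\le2^{-D}.$$

Hence $\|\phi_T(w-\cdot)-\phi(w-\cdot)\|_a\le\delta$.

*Step 3: comparison.* Let $f(a)=\mathbb E(\chi-\lambda)(a+Z)$. For a multi-index $\mathbf j$, we have $\partial^{\mathbf j}f(a)=\mathbb E[(\chi-\lambda)(a+Z)\,\mathrm{He}_{\mathbf j}(Z)]$, where the Hermite polynomials $\mathrm{He}_{\mathbf j}/\sqrt{\mathbf j!}$ are orthonormal. Bessel's inequality and $s\le1$ give $\|f\|_a^2\le\mathbb E(\chi-\lambda)^2(a+Z)$.

By Step 2, the polynomial $g=\int\chi(w)\phi_T(w-\cdot)\,dw-\lambda$ therefore satisfies

$$\|g\|_a\le\{\mathbb E(\chi-\lambda)^2(a+Z)\}^{1/2}+\delta\int|\chi|\qquad\text{for }\|a\|\le T^{0.51}. \tag{S.3}$$

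As $U_i[g]=\int\chi\hat\phi_i-\lambda(\bar b_i)$, part (ii) follows from (S.2). ∎

### Proof of Theorem 3.2

Let $\Gamma(w)=\prod_{j=1}^pg_0(w^{(j)})$, where $g_0(u)=\Phi(u+\frac12)-\Phi(u-\frac12)$. Put $F(w)=\sum_kN_k\Gamma(w-a_k)$.

*Step 1: the histogram.* By Chernoff's inequality, Assumption A.3 and $K_0\le CT^{p/2}$, with probability approaching one every batch contains $\{1+o(1)\}N_k/\nu$ members of every group $k$. Condition on such an assignment, so that the batch sums are independent.

By Proposition 3.1 and Step 2 of its proof, $\nu$ times a batch sum at $w$ has mean within $o(1)F(w)+\nu N\delta$ of $F(w)$. Its variance is at most $4\nu F(w)+2\nu^2N\delta^2$. It is within two standard deviations of its mean with probability at least $3/4$. By Hoeffding's inequality, this holds for a majority of the batches, except with probability $e^{-\nu/8}$.

The grid has polynomially many points in $T$. Also, $\nu=o(n_0)$ and $\nu N\delta=o(n_0)$. So, with probability approaching one,

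$$|\hat F(w)-F(w)|\le o(1)\{F(w)+n_0\}\quad\text{at all grid points}. \tag{S.4}$$

Moreover, $n_0=o(\min_kN_k)$ by Assumption A.3 and Lemma 2.

*Step 2: there are no spurious peaks.* Since $g_0(u)=\phi(u)\int_{-1/2}^{1/2}e^{-uv-v^2/2}dv$, the derivative $(\log g_0)''$ equals $-1$ plus the variance of a distribution on $[-\frac12,\frac12]$. It is thus at most $-3/4$. As $g_0$ is even,

$$g_0(u-1)\ge e^{3(u-1/2)/4}g_0(u)\ge20p\,g_0(u)\qquad\text{for }u\ge r. \tag{S.5}$$

Suppose that $\|w-a_k\|_\infty>r$ for every $k$. By (S.5), for each $k$ one of the at most $2p$ grid neighbors of $w$ multiplies $\Gamma(\cdot-a_k)$ by at least $20p$. Summing over $k$, some neighbor $w'$ has $F(w')\ge10F(w)$. If $\hat F(w)\ge n_0$, then (S.4) gives $\hat F(w')>\hat F(w)$. So $w$ is not a peak.

*Step 3: each group has one peak.* On the box $\|w-a_k\|_\infty\le3r$ we have $\Gamma(w-a_k)\ge c$. By (S.1), with its terms squared, the other groups contribute $o(N_k)$ to $F$ there. Thus $\hat F(w)=\{1+o(1)\}N_k\Gamma(w-a_k)$ on this box.

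By (S.5), the maximizer of $\hat F$ over the box lies within sup-distance $r$ of $a_k$, and it is therefore a peak. Every other grid point within $r$ of $a_k$ lies within $2r$ of this maximizer, and so is not a peak. The boxes of different groups are disjoint, which completes the proof. ∎

### Proof of Theorem 3.3

Let $\mathcal E$ be the event in Theorem 3.2. On $\mathcal E$ we have $\hat\tau=\tau_*+O(1)$, and so $|\rho-\sqrt{\tau_*}|\le2$. For each $k$, the pair $(w_k,\rho)$ thus belongs to a non-random set of at most $5(2r+1)^p$ candidates.

*Step 1: the windows nearly isolate the groups.* Fix a candidate and define

$$g_{kl}(a)=\int\chi_k(w)\phi_T(w-a)\,dw-\mathbf 1(k=l)\,(1,\ a-w_k).$$

Let $\|a-a_l\|\le2\sqrt\rho$. If $l=k$, then $\chi_k(a+Z)=(1,a+Z-w_k)$ unless $\|Z\|>\rho/2$. If $l\ne k$, the support of $\chi_k$ is at distance at least $e_{kl}-\tau_*/2$ from $a$. Applying (S.3) to each coordinate gives $\|g_{kl}\|_a\le\epsilon_{kl}$, where

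$$\epsilon_{kk}=Ce^{-\tau_*/40}+\delta T^{p+1},\qquad 
\epsilon_{kl}=C\tau_*^p\,e^{-(e_{kl}-\tau_*/2)^2/4}+\delta T^{p+1}\quad(l\ne k).$$

In particular, $\|g_{kl}(a)\|+\|\nabla g_{kl}(a)\|\le C\epsilon_{kl}$. By Lemma 2,

$$\bar\epsilon:=\max_k\sum_l\epsilon_{kl}\sqrt{N_l/N_k}\quad\text{satisfies}\quad\tau_*\bar\epsilon\to0. \tag{S.6}$$

*Step 2: contraction.* Work on $\mathcal E$, and write

$$\Xi_k(\theta)=m_k(\theta)-\theta_k=\sum_lM_l\,g_{kl}(w_l+M_l^{-1}v_l).$$

On $\Theta_l$, both $\|M_l^{-1}v_l\|$ and the condition number of $M_l$ are at most $\sqrt\rho$. The argument of $g_{kl}$ is therefore within $2\sqrt\rho$ of $a_l$. Differentiating on this convex set gives

$$\|\Xi_k(\theta)-\Xi_k(\theta')\|\le C\sqrt{\tau_*}\sum_l\epsilon_{kl}\|\theta_l-\theta_l'\|. \tag{S.7}$$

Projections are non-expansive. Hence (2.4) is a contraction in the norm $\max_k\|\theta_k\|/\sqrt{N_k}$, with factor $C\sqrt{\tau_*}\,\bar\epsilon\to0$, and it has a unique fixed point $\hat\theta$. The initial distance from $\hat\theta$ is at most $C\rho^{1/4}\sqrt N$. By (S.6), $\lceil\log N\rceil+1$ iterations reduce it to $o(1)$.

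*Step 3: the noise.* For a fixed candidate and $i\in G_l^0$, let

$$\xi_{ik}=U_i[g_{kl}]=\int\chi_k\hat\phi_i-\mathbf 1(k=l)(1,\ \bar b_i-w_k).$$

By (S.2), the $\xi_{ik}$ are independent over $i$, with mean exactly $g_{kl}(a_l)$ and second moment at most $\epsilon_{kl}^2$. Put $R_k=\sum_iW_i(\xi_{ik}-\mathbb E\xi_{ik})$. Since $I_p\le W_i\le CI_p$ and the number of candidates is bounded,

$$\mathbb E\max_{\text{candidates}}\Big\{\|R_k\|^2+\sum_i\|\xi_{ik}\|^2\Big\}\le C\sum_lN_l\epsilon_{kl}^2\le CN_k\bar\epsilon^{\,2}. \tag{S.8}$$

From now on these quantities are evaluated at the realized candidate. Define

$$M_k^0=\sum_{i\in G_k^0}W_i,\qquad \zeta_k=\sum_{i\in G_k^0}W_i(\bar b_i-a_k),$$

$$\theta_k^0=\big(M_k^0,\ M_k^0(a_k-w_k)\big),\qquad\theta_k^*=\theta_k^0+(0,\zeta_k).$$

Then $\mathbb E\|\zeta_k\|^2\le CN_k$, and $\theta_k^0\in\Theta_k$ on $\mathcal E$. By construction, $\hat m_k=\theta_k^*+\Xi_k(\theta^0)+R_k$ exactly. The fixed point therefore satisfies

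$$\hat\theta_k=\Pi_k\big(\theta_k^*+R_k+\Xi_k(\theta^0)-\Xi_k(\hat\theta)\big). \tag{S.9}$$

*Step 4: the slopes.* Let

$$\Delta=\max_k\big\{\mathbb E\,\mathbf 1_{\mathcal E}\|\hat\theta_k-\theta_k^0\|^2/N_k\big\}^{1/2},$$

which is finite because the sets $\Theta_k$ are bounded on $\mathcal E$. By (S.7)–(S.9) and Minkowski's inequality, $\Delta\le C+C\sqrt{\tau_*}\,\bar\epsilon\,\Delta$. Hence $\Delta\le C$. Using (S.7)–(S.9) again,

$$\big\{\mathbb E\,\mathbf 1_{\mathcal E}\|\hat\theta_k-\Pi_k\theta_k^*\|^2/N_k\big\}^{1/2}\le C\sqrt{\tau_*}\,\bar\epsilon\to0 .$$

On $\mathcal E$, we have $\Pi_k\theta_k^*=\theta_k^*$ whenever $\|\zeta_k\|\le N_k$. This inequality fails with probability at most $C/N_k$. Thus $\hat\theta_k=\theta_k^*+o_p(\sqrt{N_k})$. Since $M_k^0\ge N_kI_p$ and $\|\theta_k^*\|=O_p(N_k)$,

$$\hat a_k=a_k+(M_k^0)^{-1}\zeta_k+o_p(N_k^{-1/2}).$$

The oracle estimator satisfies

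$$H\bar\alpha_k=a_k+(M_k^0)^{-1}\sum_{i\in G_k^0}W_i(H\dot\beta_i-a_k).$$

Lemma 1(iii) and independence over $i$ now give $\hat a_k-H\bar\alpha_k=o_p(N_k^{-1/2})$. As $\|H^{-1}\|\le CT^{-1/2}$, this is the claim for the slopes.

*Step 5: the variances.* Let $\bar\psi_{ik}=\mathbf 1(i\in G_k^0)\,W_iH(\dot\beta_i-\bar\alpha_k)$. Then

$$H\bar V_kH=(M_k^0)^{-1}\sum_i\bar\psi_{ik}\bar\psi_{ik}'\,(M_k^0)^{-1},\qquad\sum_i\|\bar\psi_{ik}\|^2=O_p(N_k).$$

Writing $\xi_{ik}=(\xi_{ik}^{(0)},\xi_{ik}^{(1)})$, we have

$$\psi_{ik}=W_i\big\{\xi_{ik}^{(1)}-(\hat a_k-w_k)\xi_{ik}^{(0)}+\mathbf 1(i\in G_k^0)(\bar b_i-\hat a_k)\big\}.$$

By (S.8), Lemma 1(iii) and Step 4, $\sum_i\|\psi_{ik}-\bar\psi_{ik}\|^2=o_p(N_k)$. The Cauchy–Schwarz inequality and $\hat M_k=M_k^0+o_p(N_k)$ then give $N_kT\|\hat V_k-\bar V_k\|=o_p(1)$. All bounds are uniform in $k$. ∎

### Proof of Corollary 3.4

The vectors $W_iH(\dot\beta_i-\alpha_k^0)$, $i\in G_k^0$, are independent and centered, with covariances between $cI_p$ and $CI_p$. Rosenthal's inequality bounds their moments of order $2+c$. Since $N_k\to\infty$, Lyapunov's theorem and the law of large numbers give $\bar V_k^{-1/2}(\bar\alpha_k-\alpha_k^0)\xrightarrow{D}N(0,I_p)$. They also show that the eigenvalues of $N_kT\bar V_k$ are bounded away from zero and infinity with probability approaching one. Now apply Theorem 3.3. ∎

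### Proof of Theorem 3.5

By the coupling lemma of Berbee (1979), the retained error blocks of each individual can be replaced by independent blocks with the same marginal laws. Each differs from the original with probability at most $\beta_{\rm mix}(\lceil T^{1/16}\rceil)$. By Assumption B.1(ii), with probability approaching one no block changes, and so neither the estimators nor the $\bar b_i$ change. The coupled blocks satisfy Lemma 1(i).

Under Assumption B.1(iii), $\bar z_j=o(1)$ and $A_j=L\{I_p+o(1)\}$ in the proof of Lemma 1. This gives $\gamma\to1$. It also gives Lemma 1(iii) for the original errors, since that argument uses only the covariance bound. Condition (3.1) and $\gamma\to1$ imply $\tau_*\to\infty$, which was the only use of Lemma 1(ii). The preceding proofs now apply unchanged. ∎

### Proof of Theorem 4.1

Write $d=d_{kl}$, and choose $\eta_i=-\beta_i'T^{-1}\sum_tx_{it}$. The vectors $Q^{1/2}\dot\beta_i/\sigma\sim N(Q^{1/2}\beta_i/\sigma,I_p)$ are then sufficient.

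For an integer $2\le q\le\lfloor N_l/N_k\rfloor+1$, form $N_k$ disjoint sets of $q$ individuals. Independently in each set, assign one uniformly chosen individual to group $k$ and the rest to group $l$. Fix all other memberships so that the group sizes are as prescribed.

Only the coordinate along $Q^{1/2}(\alpha_k^0-\alpha_l^0)$ is informative. After a shift, the observations $X_1,\dots,X_q$ in one set have density

$$\bar\Lambda=\frac1q\sum_j\Lambda_j,\qquad\Lambda_j=e^{\mu X_j-\mu^2/2},\qquad\mu=d+h/\sqrt{N_k},$$

relative to $N(0,I_q)$. Let $\mathbb E_0$ denote expectation under $N(0,I_q)$. The Fisher information for $\mu$ is

$$\mathcal I(\mu)=\mathbb E_0[A^2/\bar\Lambda],\qquad A=\frac1q\sum_j(X_j-\mu)\Lambda_j .$$

Let $\bar{\mathcal I}$ be its supremum over $[d,d+h/\sqrt{N_k}]$. Integrating the derivative of the root density shows that the Hellinger affinity between the laws of the whole sample at $0$ and at $h$ is at least

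$$\big\{1-h^2\bar{\mathcal I}/(8N_k)\big\}^{N_k}. \tag{S.10}$$

*A bound on the information.* We truncate the likelihood ratio, as in sparse detection problems (Ingster (1997)). Let $\mathcal J$ be a bounded interval of length $|\mathcal J|$ with right endpoint $M$. Let $Z$ be scalar, and put $\bar z=\mathbb E(Z\mid Z\in\mathcal J)$.

Split $A$ and $\bar\Lambda$ according to whether $X_j-\mu\in\mathcal J$. By the Cauchy–Schwarz inequality, with $0/0=0$,

$$\frac{A^2}{\bar\Lambda}\le\frac{A_{\rm in}^2}{\bar\Lambda_{\rm in}}+\frac1q\sum_{j\ \rm out}(X_j-\mu)^2\Lambda_j .$$

The last term has mean $\mathbb E[Z^2;Z\notin\mathcal J]$. Write $A_{\rm in}=\bar z\bar\Lambda_{\rm in}+A_0$. Then

$$\mathbb E_0A_0=0,\qquad|A_0|\le|\mathcal J|\,\bar\Lambda_{\rm in},\qquad\mathbb E_0A_0^2\le|\mathcal J|^2e^{\mu^2/2+M\mu}/q .$$

Expanding the square gives

$$\mathcal I(\mu)\le1-\mathbb E[(Z-\bar z)^2;Z\in\mathcal J]+|\mathcal J|^2\big(e^{\mu^2/2+M\mu}/q\big)^{1/2}. \tag{S.11}$$

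For the largest admissible $q$, we have $\log q\ge(d-\tau)^2/2$.

*Part (ii).* Take the largest $q$ and $\mathcal J=[-M,M]$. Since $\tau\to-\infty$ and $\mu=d+o(1)$, the last term of (S.11) vanishes. As $M$ is arbitrary, $\bar{\mathcal I}\to0$. By (S.10), the total variation distance between the two laws tends to zero.

The events $\{\|S_0\|<h/2\}$ and $\{\|S_h\|<h/2\}$ are disjoint. Their probabilities under the respective laws therefore sum to at most $1+o(1)$. Each law is an average over $\mathcal P_0$ or $\mathcal P_h$, which proves (ii).

*Part (i).* Let $\tau\le C_0$, with $C_0>0$. Pass to a subsequence along which $d$ converges or tends to infinity.

- If $d\to\infty$, take the largest $q$ and $\mathcal J=[-C_0-2,-C_0-1]$. Then $\mu^2/2+M\mu-\log q\le-d+o(d)$, and (S.11) gives $\limsup\bar{\mathcal I}<1$.
- If $d$ converges, take $q=2$. Then $A^2/\bar\Lambda<\frac12\sum_j(X_j-\mu)^2\Lambda_j$ almost surely, so $\mathcal I(\mu)<1$ for every $\mu$. By continuity, again $\limsup\bar{\mathcal I}<1$.

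In both cases, the lower limit of (S.10) at $h=1$ exceeds $e^{-1/8}$.

Suppose that the stated uniform convergence held. Then the coordinate of $S_0$ in the informative direction would converge to $N(0,1)$ and to $N(1,1)$ under the two laws. Affinity can only increase when the data are reduced to the cell of a finite interval partition containing this coordinate. Taking limits and then refining the partition, the upper limit of the affinity would be at most that of $N(0,1)$ and $N(1,1)$, namely $e^{-1/8}$. This is a contradiction. ∎

### Proof of Proposition 4.2

Use the preceding random membership with $q=2$. The $N/2$ pairs are independent. In each pair, the Bayes rule identifies the member of group 1 with probability $\Phi(d_{12}/\sqrt2)$. So no rule recovers all the labels with average probability above $\Phi(d_{12}/\sqrt2)^{N/2}$.

A correct partition yields the correct labels with probability $1/2$ when its two parts are named by a coin toss. The average probability of a correct partition is thus at most twice this bound, and some membership does no better than the average. ∎
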